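\documentclass[11pt]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\setlist[enumerate]{label=\roman*)}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\allowdisplaybreaks

\title[All chattering rates for analytic targets]{Polynomial targets realize every chattering rate that is possible for analytic targets in a parabolic boundary control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Neumann boundary control of the one-dimensional heat equation with box constraints and a terminal $L^2$-tracking objective. Christof found a square-integrable desired state whose optimal control chatters, i.e., has a positive objective value and infinitely many switching points. We determine exactly which accumulation rates occur for analytic desired states. If the desired state is real analytic on the closed interval and the optimal control chatters, then its switching points satisfy $\ln(T-t_k)\sim-2\pi\sqrt{k/q}$ for some $q\in\{1,5,9,13,\dots\}$. Conversely, for every final time $T$, each of these values is attained by a polynomial of degree at most $(q+3)/2$. In every Gevrey class of order greater than one, there is a desired state for which this law fails.
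\end{abstract}

\maketitle

\section{Introduction}

Given $T>0$ and a desired state $y_d\in L^2(0,1)$, we study the problem
\begin{equation}\tag{P}\label{P}
\begin{gathered}
\text{Minimize }\tfrac12\|y(T,\cdot)-y_d\|_{L^2(0,1)}^2\quad\text{subject to }|u|\le1\text{ a.e.\ in }(0,T),\\
\partial_ty=\partial_x^2y\text{ in }(0,T)\times(0,1),\quad
\partial_xy(\cdot,0)=0,\quad\partial_xy(\cdot,1)=u,\quad y(0,\cdot)=0 .
\end{gathered}
\end{equation}
An optimal control is called \emph{chattering} if its objective value is positive and it has infinitely many switching points $t_1<t_2<\dots$. Our aim is to find all the rates at which $t_k$ can approach $T$ when $y_d$ is analytic, and to realize each of them by a polynomial. The main result, Theorem~\ref{main}, states that these rates are
\begin{equation}\label{law}
\lim_{k\to\infty}\frac{\ln(T-t_k)}{\sqrt k}=-\frac{2\pi}{\sqrt q},\qquad q\in\{1,5,9,13,\dots\}.
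\end{equation}

We first describe the background. If the optimal value of \eqref{P} is positive, then the bang-bang principle says that the optimal control is unique, takes only the values $\pm1$, and has switching points that can accumulate only at $T$; see \cite[Section~3.2.4]{Tbook}. For the supremum norm in place of the $L^2$-norm, the number of switches is finite; see \cite{Kar} and the references in \cite{Chr}. For $L^2$-objectives, the number and location of the switches are examined in \cite{DT,TW}, and Tr\"oltzsch \cite{T23} constructs solutions with finitely many prescribed switches. The question whether \eqref{P} can chatter was settled by Christof \cite[Theorem~4.5]{Chr}, whose work is the closest to ours. He builds an oscillating power series and obtains from it a chattering example with $y_d\in L^2(0,1)$. His theorem asserts no further regularity of $y_d$ and no rate for the switching points. We are not aware of a later published improvement.

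Theorem~\ref{main} strengthens this result in three respects. The desired state can be a polynomial, even a quadratic one. Any rate from the infinite list \eqref{law} can be prescribed. No other rate is possible for a desired state that is analytic on $[0,1]$, whereas algebraic rates occur in every Gevrey class of order greater than one.

The constructions in \cite{Chr,T23} choose the adjoint state first and read off $y_d$ at the end. When $y_d$ has to be analytic, we must instead deal with the coupling between the control and the adjoint state. We proceed as follows.
\begin{enumerate}
\item We write the optimality system as a scalar relay equation. A frequency-domain inequality shows that chattering forces $(T-t_{k+1})/(T-t_k)\to1$.
\item We continue the derivative of the switching function to a slit disc. After removing its zeros and its sign changes along the slit, we obtain a Stieltjes function.
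\item A rescaling argument determines the phase of this function. This gives \eqref{law}.
\item By a degree argument, we find polynomials whose switching function has a zero of prescribed order close to $T$. Moving this zero to $T$ yields the prescribed $q$.
\end{enumerate}

The idea in step i) is that of Popov's stability criterion \cite{Pop}; see \cite{GM} for its use with a heat equation. The factorization in step ii) is borrowed from rational approximation, where root-exponential clustering is also familiar and is explained by potential theory \cite{Sta,TNW}. Our polynomials are not explicit, and we do not characterize the analytic desired states that lead to chattering.

Section~\ref{s2} fixes the notation. Section~\ref{s3} treats the relay equation without reference to \eqref{P}. Section~\ref{s4} contains the constructions and the main theorem.

\section{Basic notation}\label{s2}

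The state equation is understood in the weak sense. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. The sign $\sim$ denotes asymptotic equivalence or an asymptotic expansion. Powers are principal branches unless they are continued explicitly, and $\hat\kappa(\xi)=\int\kappa(\theta)\e^{-\ii\xi\theta}\dd\theta$. A function has \emph{Gevrey order} $\gamma$ if its $j$-th derivative is bounded by $C^{j+1}j!^\gamma$ for all $j$.

Let $\HH$ be the open upper half-plane. A \emph{Pick function} is a holomorphic function $N\not\equiv0$ on $\HH$ with $\Im N\ge0$. The Nevanlinna representations of $N$ and $-1/N$ give
\begin{equation}\label{pick}
c\,\frac{\Im z}{1+|z|^2}\le\frac{|N(rz)|}{|N(\ii r)|}\le C\,\frac{1+|z|^2}{\Im z}\qquad(r>0,\ z\in\HH)
\end{equation}
with absolute constants. By Harnack's inequality, the same bounds hold for $\Im N$ if it is positive.

\section{An auxiliary result on a relay equation}\label{s3}

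Fix $T>0$ and $\delta\in(0,1/2]$. Set $E(x,s)=(\pi s)^{-1/2}\e^{-x^2/(4s)}$ and
\begin{gather*}
Su(x)=\int_0^TE(x,\sigma)u(\sigma)\dd\sigma,\qquad S^*D(s)=\int_0^\infty E(x,s)D(x)\dd x,\\
Ku(s)=S^*Su(s)=\int_0^T\frac{u(\sigma)}{\sqrt{\pi(s+\sigma)}}\dd\sigma .
\end{gather*}
We call $D\colon(0,\infty)\to\R$ a \emph{datum with bound} $\Lambda\ge1$ if $\int_x^{x+1}|D|\le\Lambda$ for all $x\ge0$, and if $D$ agrees on $(0,\delta]$ with a function that is holomorphic near the disc $|x|\le\delta$ and bounded by $\Lambda$ on it. Throughout this section, $(u,f)$ solves
\begin{equation}\tag{R}\label{R}
f=Ku-S^*D\not\equiv0,\qquad u=-\sgn f\quad\text{a.e.\ in }(0,T).
\end{equation}
The function $f$ is holomorphic for $\Re s>0$. We denote its sign changes in $(0,T)$ by $s_1>s_2>\dots$ and say that the solution \emph{chatters} if there are infinitely many.

Put $m_j=(-1)^{j+1}j!/\Gamma(j+\frac32)$ and $b_j=(-1)^{j+1}D^{(2j+1)}(0)/j!$. Watson's lemma and a direct integration give, as $s\to0$,
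\begin{gather}
S^*D(s)\sim\sum_{j\ge0}\frac{D^{(2j)}(0)}{j!}s^j+\sum_{j\ge0}b_jm_js^{j+1/2},\label{watson}\\
K(\sigma^j)(s)=m_js^{j+1/2}+\text{a convergent real power series in }s.\label{mono}
\end{gather}
We say that $D$ has \emph{contact order} $0$ if $|b_0|<1$. It has contact order $n\ge1$ if $|b_0|=1$, $b_1=\dots=b_{n-1}=0$, and $b_0b_n<0$.

Our first step is to continue $f'$ to a slit disc. Let $\Sigma=\{\pi/6\le|\arg s|\le5\pi/6\}$ and $c_0=\delta^2/20$.

\begin{lemma}[Continuation]\label{cont}
There is a $C^1$-function $\Phi$ on $\{|s|\le1\}\setminus[-1,0]$ with $\Phi(\bar s)=\overline{\Phi(s)}$ and the following properties.
\begin{enumerate}
\item We have $\Phi=f'$ for $|\arg s|\le\pi/6$. The function $\bar\partial\Phi$ vanishes outside $\Sigma$ and is bounded by $C\Lambda\e^{-2c_0/|s|}$. Moreover, $|\Phi(s)|\le C\Lambda\operatorname{dist}(s,[-1,0])^{-1/2}$. Here $C=C(T,\delta)$.
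\item The termwise derivative of \eqref{watson} is an asymptotic expansion of $(Ku)'-\Phi$, uniformly in $|\arg s|<\pi$.
\item Let $D$ have contact order $n$. There are $c>0$ and $R_0\in(0,\min\{T/2,1/8\}]$, depending only on $T$, $\delta$, and the odd part of $D$ in the disc, such that
\[
u(\sigma)\Im\Phi(-\sigma+\ii0)\ge c\sigma^{n-1/2}\qquad\text{for a.a.\ }\sigma\in(0,R_0).
\]
Moreover, $\Im\Phi(-\sigma+\ii0)=\Theta'(\sigma)$ for a locally absolutely continuous $\Theta=O(\sqrt\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_0=S^*D$, and let $g_\phi(s)=\int_0^{\delta\e^{\ii\phi/2}}E(x,s)D(x)\dd x$ for $\phi\in\{\pi/2,\pi\}$. Each $g_\phi$ is holomorphic in the sector $|\arg s-\phi|\le2\pi/5$ and has the expansion \eqref{watson} there. By Cauchy's estimates, the expansion may be differentiated for $|\arg s-\phi|\le\pi/3$. Where two of these smaller sectors overlap, the two functions differ by an integral over an arc of $|x|=\delta$ and possibly over $(\delta,\infty)$. On these paths, $\Re(x^2/s)\ge|x|^2/(2|s|)$. Hence their derivatives differ by at most $C\Lambda|s|^{-5/2}\e^{-\delta^2/(8|s|)}$.

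Choose a smooth partition of unity $\{\chi_\phi\}$ on $[0,\pi]$ with $\chi_\phi$ supported in $[\phi-\pi/3,\phi+\pi/3]$. Define $\Phi=(Ku)'-\sum_\phi\chi_\phi(\arg s)g_\phi'$ for $\Im s\ge0$, and extend it by conjugation. This gives i) and ii).

The last assertion of iii) holds with
\[
\Theta(\sigma)=\int_0^\sigma\frac{u(\tau)\dd\tau}{\sqrt{\pi(\sigma-\tau)}}+\Theta_0(\sigma),\qquad
\Theta_0(\sigma)=\int_0^\delta E(y,\sigma)\Im D(\ii y)\dd y .
\]
Away from the jumps of $u$, we have
\[
\Theta'(\sigma)=\frac{u(\sigma)}{\sqrt{\pi\sigma}}+\frac1{2\sqrt\pi}\int_0^\sigma\frac{u(\sigma)-u(\tau)}{(\sigma-\tau)^{3/2}}\dd\tau+\Theta_0'(\sigma).
\]
Since $|u|=1$, it follows that $u\Theta'\ge(\pi\sigma)^{-1/2}-|\Theta_0'|$. The function $\Theta_0$ depends only on the odd part of $D$, and $\Theta_0'\sim-\sum_jb_j|m_j|(j+\frac12)\sigma^{j-1/2}$ with $|m_0|/2=\pi^{-1/2}$. The definition of the contact order now yields the lower bound.
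\end{proof}

The next lemma rules out geometric accumulation of the sign changes.

\begin{lemma}[Sign changes become logarithmically dense]\label{popov}
Let the solution chatter. Assume that $|b_0|\ne1$ or that $Su-D$ vanishes identically on no interval $(0,\epsilon)$. Then $D$ has a contact order $n$, we have $s_{k+1}/s_k\to1$, and for every $\epsilon>0$,
\begin{equation}\label{apriori}
|\Phi(s)|\le C_\epsilon|s|^{n-1/2}\qquad\text{for small $s$ with }|\arg s|\le\pi-\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
After changing the signs of $u,f,D$, we may assume $b_0\ge0$. Let $\mu=1-u\in\{0,2\}$ on $(0,T)$, extended by zero. Put $e_0=1-b_0$ and $e_j=-b_j$ for $j\ge1$. Then $f=(K1-S^*D)-K\mu$ and
\[
K1-S^*D\sim\sum_jP_js^j+\sum_je_jm_js^{j+1/2},\qquad|P_j|\le C^{j+1}j!.
\]

\emph{Step 1: Removing the Taylor polynomial.} For $j\ge-1$, define
\[
\rho_j(t)=\pi^{-3/2}\int_0^1\frac{(-at)^{j+1}}{1+at}\frac{\mathrm da}{\sqrt{a(1-a)}},\qquad
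K_j\mu(s)=\int_0^T\rho_j(s/\sigma)\frac{\mu(\sigma)}{\sqrt\sigma}\dd\sigma .
\]
Then $K_{-1}=K$ and $\rho_{j-1}(t)=\pi^{-1/2}\beta_j(-t)^j+\rho_j(t)$, where $\beta_j=4^{-j}\binom{2j}j$. Let $n\ge0$ be such that $e_j=0$ for all $j<n$. We claim that, for $0\le j\le n$,
\begin{equation}\label{taylor}
(-1)^j\pi^{-1/2}\beta_j\int_0^T\sigma^{-j-1/2}\mu\dd\sigma=P_j,\qquad
K\mu=P_0+\dots+P_js^j+K_j\mu .
\end{equation}
If the second identity holds for $j-1$, then $f(s_k)=0$ implies $s_k^{-j}K_{j-1}\mu(s_k)\to P_j$. Monotone convergence gives the first identity for $j$, and the second follows from it. This proves the claim by induction.

Suppose that all $e_j$ vanish, so that $b_0=1$. Then \eqref{taylor} holds for every $j$, and therefore $\int\e^{c/\sigma}\mu\dd\sigma<\infty$ for some $c>0$. Thus $S\mu$ is holomorphic near $x=0$. Since $S1$ extends from $x>0$ to an entire function, $Su-D$ is a convergent power series on some interval $(0,\epsilon)$. By \eqref{taylor}, $f=S^*(Su-D)=O(s^j)$ for every $j$. Watson's lemma shows that this power series is zero, contrary to our assumption. From now on, $n$ is the first index with $e_n\ne0$.

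\emph{Step 2: Bounds in logarithmic time.} Put $\theta=\ln s$, $\theta_k=\ln s_k$, and
\[
H(\theta)=s^{-n-1/2}f(s),\qquad V(\theta)=s^{-n}\mu(s),\qquad\kappa(\theta)=s^{-n-1/2}\rho_n(s).
\]
By \eqref{taylor}, we have on $(-\infty,\ln T]$
\begin{equation}\label{conv}
H=e_nm_n-\kappa*V+\varepsilon,\qquad|\varepsilon|+|\varepsilon'|\le C\e^{\theta/2}.
\end{equation}
The kernel $\kappa$ has constant sign, $|\kappa|\asymp\e^{-|\theta|/2}$, and $|\kappa'|\le C|\kappa|$. Fubini's theorem gives
\begin{equation}\label{symbol}
\hat\kappa(\xi)=\frac{(-1)^{n+1}}{\sqrt\pi\cosh\pi\xi}\int_0^1\frac{a^{n+\ii\xi}}{\sqrt{1-a}}\dd a
=\frac{(-1)^{n+1}}{\sqrt\pi\cosh\pi\xi}\sum_{j\ge0}\frac{\beta_j}{n+j+1+\ii\xi},
\end{equation}
and in particular $\hat\kappa(0)=m_n$.

From $H(\theta_k)=0$, we obtain $\int_{\theta_k-1}^{\theta_k+1}V\le C$. On each interval $(\theta_{k+1},\theta_k)$, either $V=0$ or $V=2\e^{-n\theta}$. If $n\ge1$, the intervals of the second kind therefore have length at most $C\e^{n\theta_k}$. For every $n$, it follows that the integrals of $V$ over unit intervals are uniformly bounded. Hence $\kappa*V$, $H$, and $H'$ are bounded. In the sector $|\arg s|\le\pi-\epsilon/2$, we get $|K_n\mu(s)|\le C|K_n\mu(|s|)|\le C|s|^{n+1/2}$. Cauchy's estimates and Lemma~\ref{cont}\,ii) give \eqref{apriori}.

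\emph{Step 3: The frequency inequality.} Let $V_k$ be $V$ on $(\theta_k,\theta_1)$ and zero elsewhere. Since $V=2\e^{-n\theta}$ on $\{H>0\}$ and $V=0$ on $\{H<0\}$, an integration by parts gives
\[
\int H'V_k=n\int HV_k .
\]
This is bounded in $k$. Indeed, if $n\ge1$, then $|H|\le C\e^{n\theta}$ on the short intervals that carry $V_k$. The integrals $\int\varepsilon'V_k$ and $\int V_k\,\kappa'*(V-V_k)$ are also bounded, by exponential decay. By \eqref{conv} and Plancherel's theorem,
\[
\Big|\int\Re\big(\ii\xi\hat\kappa(\xi)\big)|\hat V_k(\xi)|^2\dd\xi\Big|\le C .
\]
By \eqref{symbol}, the weight has constant sign and modulus at least $c\xi^2\e^{-\xi^2}$. Fatou's lemma thus gives $\varphi'*V\in L^2(\R)$ for the Gaussian $\varphi$ with $\hat\varphi=\e^{-\xi^2/2}$.

Every vague limit point of the measures $V(\theta_k+\theta)\dd\theta$ is therefore annihilated by convolution with $\varphi'$, so it has constant density. By \eqref{conv} and $H(\theta_k)=0$, this density is $e_n$. As $V\ge0$ and $e_n\ne0$, we get $e_n>0$, which means that $D$ has contact order $n$. On $(\theta_{k+1},\theta_k)$, we have either $V=0$ or, for large $k$, $V\ge2e_n$. The convergence to $e_n$ thus forces $\theta_k-\theta_{k+1}\to0$.
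\end{proof}

We next factor $\Phi$. Let $D$ have contact order $n$, and let $R\in(0,R_0]$ satisfy $f(R)<0$. A \emph{zero list} is a nonempty, nonincreasing, finite or infinite sequence $(\sigma_k)$ of zeros of $f$ in $(0,R)$ with two properties. No zero occurs more often than its multiplicity, and the points occurring an odd number of times are exactly the sign changes of $f$ in $(0,R)$.

As a function of $\lambda=1/(4s)$, the product $\sqrt s f(s)$ is holomorphic and bounded by $C\Lambda$ for $\Re\lambda\ge1$. Dividing by the Blaschke factors of this half-plane, we find $\sqrt R|f(R)|\le C\Lambda\prod_k(1-\sigma_k/R)$. Hence
\begin{equation}\label{blaschke}
\sum_k\sigma_k\le R\ln\frac{C\Lambda}{\sqrt R\,|f(R)|},\qquad C=C(T).
\end{equation}
If $\sigma_{k+1}<\sigma_k$, choose a zero $\sigma_k'\in(\sigma_{k+1},\sigma_k)$ of $f'$. If $\sigma_{k+1}=\sigma_k$, put $\sigma_k'=\sigma_k$. For the last entry of a finite list, put $\sigma_k'=0$. Define
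\[
B(s)=\prod_k\frac{s-\sigma_k}{s+\sigma_k},\qquad
I(s)=\prod_k\frac{s-\sigma_k}{s-\sigma_k'},\qquad
Q(s)=\frac{sI(s)}{B(s)}=s\prod_k\frac{s+\sigma_k}{s-\sigma_k'} .
\]
Then $B(-s)=1/B(s)$, and $|B|=1$ on the imaginary axis. The quotient $f/B$ is holomorphic near $(0,R)$ and nonpositive on this interval. Further,
\begin{equation}\label{logI}
\ln I(s)=\int_{\bigcup_k(\sigma_k',\sigma_k)}\frac{\mathrm dt}{t-s}.
\end{equation}
So $I$ is a Pick function and $I\ge1$ on the negative axis. Also, $I(rz)/|I(\ii r)|$ and its reciprocal are locally bounded on $\C\setminus[0,\infty)$, uniformly in $r>0$.

\begin{lemma}[Stieltjes factorization]\label{stieltjes}
In this situation, assume $\sum_k\sigma_k\le c_0/4$. The following holds with constants $C_l$ that depend only on $l,T,\delta,R$ and a lower bound for $R-\sigma_1$.
\begin{enumerate}
\item If $l\ge2$ is even and $\zeta\le R/2$ occurs at least $l$ times in the list, then $|\Phi(s)|\le C_l\Lambda|s|^{l-1}$ for $\Re s\ge0$, $\zeta\le|s|\le R/2$.
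\item There are an integer $p\ge-1$, a number $a\in\R$, and a finite positive measure $\tilde\nu$ on $(0,R)$ such that, uniformly as $s\to0$ in the slit disc,
\begin{equation}\label{factor}
\Phi(s)=(-s)^p\big(N(s)+O(|s|)\big)\frac{B(s)}{I(s)},\qquad N(s)=a-\int\frac{\mathrm d\tilde\nu(\sigma)}{s+\sigma}.
\end{equation}
Here $N(0+)\in[-\infty,\infty)\setminus\{0\}$ and $\mathrm d\tilde\nu\ge c\sigma^{n-p-1/2}|B(\sigma)|I(-\sigma)\dd\sigma$.
\item If $0\le l\le p$, then $|\Phi(s)|\le C_l\Lambda|s|^{l-1}$ for $\Re s\ge0$, $0<|s|\le R/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $Q$ and its partial products $Q_m$ satisfy
\[
|Q|\ge|s|\ \text{ if }\Re s\ge0,\qquad|Q|\le|s-\sigma_1|\ \text{ if }\Re s\le0,\qquad|Q|\le|s|\e^{c_0/|s|}\ \text{ on }\Sigma .
\]
The first bound holds factor by factor. The second follows by telescoping, because $|s+\sigma_k|\le|s-\sigma_k|$ and $|s-\sigma_k'|\ge|s-\sigma_{k+1}|$ for $\Re s\le0$. For the third, each factor is at most $1+4\sigma_k/|s|$.

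Let $\Pi=(s+\zeta)^l$ in case i) and $\Pi=1$ otherwise. Put $G=\Phi Q/\Pi$. The poles $\sigma_k'>0$ are cancelled by zeros of $f'$. Since $Q(-\sigma)$ has the sign of $-u(\sigma)$, Lemma~\ref{cont}\,iii) shows that $\mathrm d\nu=-\pi^{-1}\Im G(-\sigma+\ii0)\dd\sigma$ is a positive measure on $(0,R)$. We claim that
\begin{equation}\label{rep}
G(s)=\int\frac{\mathrm d\nu(\sigma)}{s+\sigma}+A(s),\qquad
A(s)=\frac1{2\pi\ii}\oint_{|z|=R}\frac{G(z)}{z-s}\dd z-\frac1\pi\iint_{|z|<R}\frac{\bar\partial G(z)}{z-s}.
\end{equation}
To see this, apply the Cauchy--Pompeiu formula to $\Phi Q_m/\Pi$, with $m$ large, in the slit disc with a small disc $|z|\le\epsilon$ removed. The small circle contributes $O(\sqrt\epsilon)$. The slit contributes $-\pi^{-1}\int_\epsilon^R\Theta'\psi_m\dd\sigma$, where $\psi_m(\sigma)=(Q_m/\Pi)(-\sigma)/(s+\sigma)$. For fixed $s$ and $\zeta$, the bound in the left half-plane and Cauchy's estimates give $|\psi_m|+\sigma|\psi_m'|\le C$, uniformly in $m$. As $\Theta=O(\sqrt\sigma)$, we may integrate by parts, let $\epsilon\to0$ and then $m\to\infty$, and integrate by parts back. For real $s>0$, the limiting integrand has constant sign. Thus $\nu$ is finite and \eqref{rep} holds.

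We have $\oint|G||\mathrm dz|\le C_l\Lambda$ and $|\bar\partial G(z)|\le C_l\Lambda|z|^{-l}\e^{-c_0/|z|}$, where $l=0$ if $\Pi=1$. Expanding the Cauchy kernel yields real numbers $A_j$ such that, for $|s|\le R/2$,
\begin{equation}\label{Aexp}
|A_j|\le\Lambda C^{j+1}j!,\qquad\Big|A(s)-\sum_{k<j}A_ks^k\Big|\le C_j\Lambda|s|^j\qquad(j\ge0).
\end{equation}
These constants have the dependencies listed in the lemma.

For i), write $G=\frac s\Pi\cdot\frac fB\cdot\frac{f'}fI$ near $\zeta$. The Pick function $I$ has a simple zero at $\zeta$ with $I'(\zeta)>0$, and $f'/f$ has a positive residue there. Hence $G(\zeta)\le0$, and \eqref{rep} gives $\int(\zeta+\sigma)^{-1}\dd\nu\le C_l\Lambda$. For $\Re s\ge0$ and $|s|\ge\zeta$, we have $|s+\sigma|\ge(\zeta+\sigma)/\sqrt2$. So $|G|\le C_l\Lambda$ in the region considered, and i) follows from $|Q|\ge|s|$.

Now let $\Pi=1$. By Lemma~\ref{cont}\,iii), $\mathrm d\nu\ge c\sigma^{n+1/2}|B(\sigma)|I(-\sigma)\dd\sigma$. Put $\nu_j=\int\sigma^{-j-1}\dd\nu\in(0,\infty]$. Suppose that $\nu_j=(-1)^{j+1}A_j$ for all $j\ge0$. Then $\int\e^{c/\sigma}\dd\nu<\infty$ for some $c>0$, so the mean of $|B|$ over $(t,2t)$ is $O(\e^{-c/(3t)})$ as $t\to0$. By Jensen's inequality, however, this mean is at least
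\[
\exp\Big(-C\sum_k\min\{\sigma_k/t,1\}\Big)=\e^{-o(1/t)},
\]
a contradiction. Let $p+1$ be the first index $j$ with $\nu_j\ne(-1)^{j+1}A_j$. For $0\le l\le p+1$, expanding $1/(s+\sigma)$ in \eqref{rep} gives
\[
G(s)=(-s)^l\int\frac{\sigma^{-l}\dd\nu}{s+\sigma}+A(s)-\sum_{j<l}A_js^j .
\]
The case $l=p+1$ is ii), with $\mathrm d\tilde\nu=\sigma^{-p-1}\dd\nu$ and $a=(-1)^pA_{p+1}$. If $l\le p$ and $\Re s\ge0$, then the integral has modulus at most $\nu_l=|A_l|$. This gives iii).
\end{proof}

For the rest of this section, we assume the hypotheses of Lemma~\ref{popov}. We take the sign changes in $(0,R)$ as the zero list, with any $R$ for which Lemma~\ref{stieltjes} applies. Such an $R$ exists because $\sum s_k<\infty$ by \eqref{blaschke}. Define
\begin{gather*}
N_r(z)=\frac{N(rz)}{|N(\ii r)|},\qquad I_r(z)=\frac{I(rz)}{|I(\ii r)|},\qquad B_r(z)=B(rz),\\
\eta(r)=r^p\frac{|N(\ii r)|}{|I(\ii r)|},\qquad U(r)=\ln\frac{r^{n-1/2}}{\eta(r)},\qquad\omega(r)=\frac2\pi U(r).
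\end{gather*}
We have $\int(r+\sigma)^{-1}\dd\tilde\nu\le\sqrt2|N(\ii r)-a|$ and $N(0+)\ne0$. Hence $|N(\ii r)|\ge c$ for small $r$, and the $N_r$ are locally bounded on $\C\setminus(-\infty,0]$, uniformly in small $r$. On each fixed annulus, \eqref{factor} becomes
\begin{equation}\label{scaled}
\Phi(rz)=\eta(r)B_r(z)h_r(z),\qquad h_r(z)=(-z)^p\,\frac{N_r(z)+O(r)}{I_r(z)} .
\end{equation}
By \eqref{pick}, $|h_r(z)|\le C(\Im z)^{-2}$ in the upper half of the annulus, and $|h_r|\asymp1$ on compact subsets of $\HH$ for small $r$. It also follows from \eqref{pick} that
\begin{equation}\label{lip}
|U(rt)-U(r)|\le C(1+|\ln t|)\qquad(r,t>0).
\end{equation}

\begin{lemma}[Local density of the sign changes]\label{density}
As $r\to0$, we have $U(r)\to\infty$, and $[r,\e r]$ contains $(2/\pi^2+o(1))U(r)$ sign changes of $f$. Moreover,
\begin{gather}
\int_1^{\e}|B(rx)|\dd x\le C\e^{-U(r)},\label{meanB}\\
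\frac{\ln|B_r(z)|}{\omega(r)}\to\arg z-\frac\pi2,\qquad
\frac{B_r'(z)}{\omega(r)B_r(z)}\to-\frac{\ii}z\qquad\text{locally uniformly in }\HH.\label{Blimit}
\end{gather}
\end{lemma}

\begin{proof}
Let $\alpha$ be the counting measure of the points $\ln\sigma_k$. Then $-\ln|B(r\e^{\ii\phi})|=L_\phi*\alpha(\ln r)$, where
\[
L_\phi(\theta)=\frac12\ln\frac{\cosh\theta+\cos\phi}{\cosh\theta-\cos\phi},\qquad
\int L_\phi=\pi\Big(\frac\pi2-\phi\Big),\qquad\hat L_0(\xi)=\frac\pi\xi\tanh\frac{\pi\xi}2 .
\]
For $0<\phi<\pi/2$, apply \eqref{apriori} and \eqref{scaled} at $z=-\e^{-\ii\phi}$. This gives, for small $r$,
\begin{equation}\label{upper}
L_\phi*\alpha(\ln r)\le U(r)+C_\phi .
\end{equation}
Since $s_{k+1}/s_k\to1$, the left-hand side tends to infinity, and so does $U(r)$. The lower bound for $\tilde\nu$ and the bounds for $I_r$ on the negative axis give
\[
|N(\ii r)|\ge\int\frac{r\dd\tilde\nu}{r^2+\sigma^2}\ge cr^{n-p-1/2}|I(\ii r)|\int_1^{\e}|B(rx)|\dd x ,
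\]
which is \eqref{meanB}. By Jensen's inequality,
\begin{equation}\label{lower}
\int_0^1L_0*\alpha(\ln r+\tau)\dd\tau\ge U(r)-C .
\end{equation}

Consider the measures $\alpha_r=\alpha(\ln r+\cdot)/U(r)$. By \eqref{lip} and \eqref{upper}, they satisfy $\alpha_r([\theta,\theta+1])\le C(1+|\theta|)$, so we may pass to vague limits against continuous, exponentially decaying kernels. Let $\alpha_0$ be a limit point. From \eqref{upper}, we get $L_\phi*\alpha_0\le1$, and letting $\phi\downarrow0$ gives $L_0*\alpha_0\le1$. By \eqref{lower}, the mean of $L_0*\alpha_0$ over each unit interval is at least one. Thus $L_0*\alpha_0=1$ a.e. As $\hat L_0$ has no real zero and $\hat L_0(0)=\pi^2/2$, the measure $\alpha_0$ has the constant density $2/\pi^2$. This proves the counting statement and the first limit in \eqref{Blimit}. The second follows by differentiating these harmonic functions.
\end{proof}

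We can now identify the limits of $N_r$ and $I_r$, which determines the rate.

\begin{theorem}[Rates for the relay equation]\label{relay}
Under the assumptions of Lemma~\ref{popov}, the integer $p$ in \eqref{factor} is even and satisfies $p\ge n$. Moreover, $|\Phi(\ii r)|=r^{p-1/4+o(1)}$ as $r\to0$, and
\[
\ln s_k\sim-2\pi\sqrt{k/q}\qquad\text{with }q=4(p-n)+1 .
\]
\end{theorem}

\begin{proof}
Every sequence $r\to0$ has a subsequence along which $N_r$ and $I_r$ converge locally uniformly to Pick functions $N_0$ and $I_0$. Then $h_r\to h=(-z)^pN_0/I_0$ in $\HH$. We work along such a subsequence, keep $z$ in an arbitrary fixed annulus, and write $\eta,\omega$ for $\eta(r),\omega(r)$.

\emph{Step 1: Integrals of $\Phi$.} Let $z_0\in[1/2,1]$. We integrate from $z_0$ along the real axis to $|z|$ and then along the circular arc to $z\in\HH$. We claim that
\begin{equation}\label{wkb}
\frac{\omega^\beta}{\eta B_r(z)}\int_{z_0}^z\Phi(rt)(t-z)^{\beta-1}\dd t\to-\Gamma(\beta)(-\ii z)^\beta h(z)
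\end{equation}
uniformly in $z_0$ and locally uniformly in $z$, both for $\beta=1$ and, if $\Re z<0$, for $\beta=1/2$.

The product formula shows that $1/|Q|$ increases with the argument along circular arcs in $\HH$. Together with \eqref{factor} and the bounds for $N_r$, this gives
\begin{equation}\label{nearaxis}
|\Phi(rt)|\le C_\epsilon\,\eta\,|B_r(|t|\e^{\ii\epsilon})|\qquad\text{for }0\le\arg t\le\epsilon\le\pi/2 .
\end{equation}
Choose $\epsilon<\frac13\arg z$. By \eqref{Blimit}, the part of the path with $\arg t\le\epsilon$ contributes $O(\omega\e^{-\epsilon\omega})$. On the rest, substitute $t=z\e^{-\ii\tau/\omega}$. By \eqref{Blimit}, the quotient $B_r(t)/B_r(z)$ tends to $\e^{-\tau}$ and has modulus at most $\e^{-\tau/2}$. Dominated convergence proves \eqref{wkb}.

\emph{Step 2: The positive axis.} For small $r$, we can choose $z_0$ with $f(rz_0)=0$. With $\beta=1$ and $Z(r)=r\eta(r)/\omega(r)$, we obtain
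\begin{equation}\label{pos}
\frac{f(rz)}{Z(r)B(rz)}\to\ii zh(z)\qquad\text{for }0<\arg z\le\pi/6 .
\end{equation}
Since the original sequence was arbitrary, $|f(s)/B(s)|\le CZ(|s|)$ holds on the rays $\arg s=\pm\pi/6$ for $|s|\le R_1$, with some small $R_1$. By \eqref{lip}, there is an integer $\ell\ge1$ with $Z(rt)\le C(t+1/t)^\ell Z(r)$ whenever $r,rt\le R_1$. Hence
\[
|f(s)/B(s)|\le CZ(r)|s/r+r/s|^\ell
\]
on the boundary of the sector $|\arg s|<\pi/6$, $|s|<R_1$, apart from its vertex. The same is true with a partial product in place of $B$, and then the left-hand side is bounded near the vertex. By the maximum principle and a passage to the limit, the bound holds in the whole sector. The functions in \eqref{pos} are therefore locally bounded for $|\arg z|<\pi/6$. Consequently, $\ii zh(z)$ extends holomorphically across $(0,\infty)$ and is nonpositive there.

\emph{Step 3: The negative axis.} Let $b(\sigma)=\sum_{j\le p+2}b_j\sigma^j$ and $v=u-b$. By \eqref{mono} and Lemma~\ref{cont}\,ii), there is a real polynomial $P$ such that the holomorphic function $\Phi_0=(Kv)'+P$ satisfies $\Phi-\Phi_0=O(|s|^{p+2})$. For $z$ in the open second quadrant, set
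\[
J_r(z)=\frac1\eta\int_1^z\frac{\Phi_0(rt)}{\sqrt{t-z}}\dd t,\qquad
X_r=\frac{\omega^{1/2}J_r}{B_r},\qquad
W_r=\frac{J_r'}{\omega^{1/2}B_r}=\frac{X_r'}\omega+\frac{B_r'}{\omega B_r}X_r .
\]
We have $\eta\ge cr^{p+1}$, $\omega\le C\ln(1/r)$, and $|B_r(z)|\ge1$. So replacing $\Phi_0$ by $\Phi$ changes $X_r$ by $o(1)$, uniformly up to the negative axis. By \eqref{wkb} and \eqref{Blimit},
\[
X_r\to-\sqrt\pi(-\ii z)^{1/2}h,\qquad W_r\to W:=\sqrt\pi(-\ii z)^{-1/2}h
\]
locally uniformly in the open quadrant.

We also need a bound up to the axis. Let $\arg z\ge2\pi/3$ and $y=\Im z$. The function $-tB_r'(t)/B_r(t)$ is a Pick function, and its value at $\ii$ is $(\ii+o(1))\omega$. Its imaginary part is the angular derivative of $\ln|B_r|$. By Harnack's inequality, this derivative is at least $c\omega y$ on the arc from $\ii|z|$ to $z$. The contribution of this arc to $X_r$ is thus at most
\[
C\omega^{1/2}y^{-2}\int_0^\infty\e^{-c\omega y\phi}\phi^{-1/2}\dd\phi\le Cy^{-5/2}.
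\]
The rest of the path contributes $O(\omega^{1/2}\e^{-c\omega})$, by \eqref{nearaxis} with $\epsilon=\pi/2$. Cauchy's estimates and \eqref{pick} now give $|W_r(z)|\le Cy^{-7/2}$ for $\arg z\ge3\pi/4$. The fourth primitives of $W_r$, normalized at a fixed point, therefore converge locally uniformly up to the negative axis. Hence the boundary values of $W_r$ converge to those of $W$ as distributions.

To compute these boundary values, use Fubini's theorem to obtain
\[
\int_r^s\frac{(Kv)'(t)}{\sqrt{t-s}}\dd t=\frac1{\sqrt\pi}\int_0^T\frac{v(\tau)}{s+\tau}\sqrt{\frac{r-s}{r+\tau}}\dd\tau .
\]
It follows that $J_r(z)$ differs from $\eta^{-1}(\pi r)^{-1/2}\int_0^Tv(\tau)(rz+\tau)^{-1}\dd\tau$ by a function that is holomorphic for $\Re z<0$ and real on the negative axis. Each jump of $u$ produces a simple pole of $J_r'$, and this pole is cancelled by a zero of $1/B_r$. Thus $W_r$ extends continuously to the negative part of the annulus. Since $b'(\sigma)=O(\sigma^{n-1})$,
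\[
|\Im W_r(-x)|=\frac{\sqrt{\pi r}}{\omega^{1/2}\eta}\,|b'(rx)B(rx)|\le C\omega^{-1/2}\e^{U(r)}|B(rx)| .
\]
By \eqref{meanB} and \eqref{lip}, this tends to zero in $L^1_{\mathrm{loc}}(0,\infty)$. So the boundary values of $W$ are real. By Schwarz reflection, applied to a fourth primitive, $W$ extends holomorphically across $(-\infty,0)$ with real values. Hence $h$ extends as well, with values in $\e^{\ii\pi/4}\R$.

\emph{Step 4: Conclusion.} By \eqref{logI}, $I_0$ is holomorphic and positive on the negative axis. So $N_0$ takes values in $\e^{\ii\pi/4}\R$ there. If $N(0+)$ were finite, then $N_0$ would be $\pm1$, which is now impossible. Thus $N(0+)=-\infty$, and $N_0\le0$ on the positive axis. Apart from isolated points, the harmonic function $\arg N_0\in[0,\pi]$ has the boundary values $\pi$ on the positive axis and $\pi/4$ on the negative axis. Since $|N_0(\ii)|=1$, we get $N_0=-z^{-3/4}$.

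By Step 2, $1/I_0$ then extends across the positive axis with purely imaginary values. The boundary values of $\arg I_0$ are thus $\pi/2$ and $0$, and $I_0=\ii z^{-1/2}$. Therefore $\ii zh(z)=-(-1)^pz^{p+3/4}$. This is nonpositive for $z>0$, so $p$ is even and $h=\ii z^{p-1/4}$.

The limit does not depend on the subsequence. As $|\Phi(\ii r)|\sim\eta(r)$, formula \eqref{scaled} at $z=2\ii$ gives $\eta(2r)/\eta(r)\to2^{p-1/4}$. Hence $\eta(r)=r^{p-1/4+o(1)}$ and $U(r)\sim\frac q4\ln(1/r)$. Since $U\to\infty$, we must have $p\ge n$. Summing the counts in Lemma~\ref{density} gives $k\sim q(\ln s_k)^2/(4\pi^2)$.
\end{proof}

\section{Construction and classification of chattering solutions}\label{s4}

We return to \eqref{P} and reflect time and space. For an admissible control $\bar u$ with state $\bar y$, we write from now on
\[
u(s)=\bar u(T-s),\qquad Y(x)=\bar y(T,1-x),\qquad d(x)=y_d(1-x),\qquad w=Y-d .
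\]
The Neumann Green's function with pole at $x=0$ is $\mathcal G(x,s)=\sum_{j\in\mathbb Z}E(x+2j,s)$. The final state and the trace $f(s)$ of the adjoint state at time $T-s$ on the controlled boundary are given by
\begin{equation}\label{green}
Y(x)=\int_0^T\mathcal G(x,\sigma)u(\sigma)\dd\sigma,\qquad f(s)=\int_0^1\mathcal G(x,s)w(x)\dd x .
\end{equation}
These formulas and the next proposition are standard; see \cite[Sections~3.2.2--3.2.4]{Tbook} and \cite[Propositions~4.1 and~4.2]{Chr}.

\begin{proposition}[Optimality conditions and bang-bang principle]\label{opt}
Problem \eqref{P} has a solution. An admissible control is optimal if and only if $u=-\sgn f$ a.e.\ on $\{f\ne0\}\cap(0,T)$. If the optimal value is positive, then the optimal control is unique, and $f$ is analytic on $(0,\infty)$ and not identically zero.
\end{proposition}

The optimal $Y$ is the projection of $d$ onto a closed convex subset of $L^2(0,1)$, so it depends continuously on $d$. It is bounded in $L^\infty(0,1)$ independently of $d$.

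\begin{lemma}[Reduction to the relay equation]\label{reduce}
For every admissible control, $Y-Su$ is analytic on $[0,1]$. Suppose that $d\in L^2(0,1)$ is holomorphic near the disc $|x|\le\delta$ and that the optimal value is positive. Then the optimal pair $(u,f)$ solves \eqref{R} for a datum $D$ with bound $C(1+\|d\|_{L^2(0,1)}+\max_{|x|\le\delta}|d|)$. In the disc, $D$ has the same odd part as $d$, so $b_0=y_d'(1)$. If $d$ is analytic on $[0,1]$, then $Su-D$ vanishes identically on no interval $(0,\epsilon)$.
\end{lemma}

\begin{proof}
The function $Y-Su=\int_0^T\sum_{j\ne0}E(\cdot+2j,\sigma)u(\sigma)\dd\sigma$ is even. It is holomorphic, and bounded independently of $u$, near $[-1,1]\cup\{|x|\le1/2\}$, since $\Re(x+2j)^2\ge cj^2$ there. Let $\tilde w$ be the even $2$-periodic extension of $w$, and put $D=Su-\tilde w$. Then $f=S^*\tilde w=Ku-S^*D$, and $D=d-(Y-Su)$ on $(0,1)$. If $d$ is analytic on $[0,1]$, then $Su-D=w$ is analytic on $(0,1)$ and not identically zero.
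\end{proof}

The following lemma supplies the polynomial desired states.

\begin{lemma}[Polynomials with a prescribed exponent]\label{poly}
Let either $l=1$ and $n=0$, or $l\ge2$ be even and $n\in\{0,1\}$. There is a polynomial $y_d$ of degree $2l$ such that the optimal control chatters, the datum $D$ has contact order $n$, and the integer in Theorem~\ref{relay} is $p=0$ if $l=1$ and $p=l$ otherwise.
\end{lemma}

\begin{proof}
For $\Lambda\ge1$ and $a=(a_0,\dots,a_{l-1})\in\R^l$ with $|a|\le\epsilon\le1$, put $a_l=1$ and consider
\[
d(x)=-n(x+x^3)+\Lambda\sum_{j=0}^la_j\frac{j!}{(2j)!}x^{2j}.
\]
With $\delta=1/2$, the datum $D$ has bound $C\Lambda$ and the fixed odd part $-n(x+x^3)$. We have $b_0=n$ and $b_1=-6n$, so the contact order is $n$. By \eqref{green},
\begin{equation}\label{large}
\frac f\Lambda=-g_a+O\Big(\frac1\Lambda\Big),\qquad g_a(s)=\sum_{j=0}^la_js^j+O(\e^{-c/s}),
\end{equation}
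where $g_a$ is affine in $a$ and independent of $\Lambda$. The first relation holds uniformly in $a$ and $s$, and it may be differentiated locally uniformly in $s>0$. The second is uniform in $a$ and may be differentiated any number of times.

\emph{Step 1: Uniform constants and an upper bound for $p$.} Fix $R\le R_0$ so small that $g_0\ge s^l/2$ on $(0,R]$. For small $\epsilon$ and all $\Lambda\ge\Lambda_0$, with $\Lambda_0$ large, we then have $f\le-\Lambda s^l/4$ on $[R/2,R]$. In particular, the optimal value is positive. The right-hand side of \eqref{blaschke} is at most $R\ln(CR^{-l-1/2})$, and we choose $R$ from the outset so that this is at most $c_0/4$. Then Lemma~\ref{stieltjes} applies to every zero list, with constants independent of $a$ and $\Lambda$.

Suppose that a member of the family chatters with $p\ge l+1$. By Lemma~\ref{stieltjes}\,iii), $|f'(s)|\le C_*\Lambda s^l$ on $(0,R/2]$, with a uniform constant $C_*$. Fix $s_*\le R/2$ with $g_0'(s_*)>C_*s_*^l$. After decreasing $\epsilon$ and increasing $\Lambda_0$, this contradicts \eqref{large}. So every chattering member of the family has $p\le l$.

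\emph{Step 2: A zero of order $l$.} For small $\zeta>0$, define
\[
\Psi_\zeta(a,1/\Lambda)=\Big(-\frac{f^{(j)}(\zeta)}{j!\,\Lambda}\Big)_{j<l},\qquad
\Psi_\zeta(a,0)=\Big(\frac{g_a^{(j)}(\zeta)}{j!}\Big)_{j<l}.
\]
This map is continuous on $\{|a|\le\epsilon\}\times[0,1/\Lambda_0]$, and $\Psi_\zeta(a,0)\to a$ uniformly as $\zeta\to0$. Suppose that $l$ is even and $\Psi_\zeta(a,1/\Lambda)=0$. Then the sign changes in $(0,R)$, together with $l$ further copies of $\zeta$, form a zero list. By Lemma~\ref{stieltjes}\,i),
\begin{equation}\label{highzero}
|\Phi(s)|\le C\Lambda|s|^{l-1}\qquad(\Re s\ge0,\ \zeta\le|s|\le R/2).
\end{equation}
Integrating from $\zeta$ gives $|f(s)|\le C\Lambda s^l$ on $[\zeta,R/2]$.

Now consider zeros of $\Psi_\zeta$ with $\zeta\to0$, $\Lambda\to\infty$, and $a\to a^*$. If $l$ is even, the last estimate and \eqref{large} give $g_{a^*}(s)=O(s^l)$, so $a^*=0$. If $l=1$, then $f(\zeta)=0$ and \eqref{large} give $a^*=0$ directly. Hence there is $\Lambda_1\ge\Lambda_0$ such that, for all small $\zeta$, the map $\Psi_\zeta$ has no zero on $\{|a|=\epsilon\}\times[0,1/\Lambda_1]$. Its Brouwer degree is one at $1/\Lambda=0$, and hence also at $1/\Lambda_1$. We fix $\Lambda=\Lambda_1$. For every small $\zeta$, we obtain a parameter $a_\zeta$ for which $f$ vanishes to order at least $l$ at $\zeta$.

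\emph{Step 3: Even $l$.} Let $a_\zeta\to a$ along a sequence $\zeta\to0$. The residuals $w$ converge in $L^2(0,1)$, so the functions $f$ converge pointwise. Their limit has isolated zeros, so the controls converge a.e., and the data $D$ converge uniformly on the disc. By its definition, $\Phi(\ii r)$ converges for each $r$. Thus \eqref{highzero} yields $\Phi(\ii r)=O(r^{l-1})$ for the limit problem.

If this problem had finitely many switches, then $u$ would equal a constant $u_0=\pm1$ near zero. By \eqref{mono} and Lemma~\ref{cont}\,ii), the expansion of $\Phi$ would contain the terms
\[
\tfrac12(u_0-b_0)m_0s^{-1/2}\qquad\text{and}\qquad-\tfrac32b_1m_1s^{1/2}.
\]
At least one of them is nonzero, which contradicts $\Phi(\ii r)=O(r)$. So the control chatters. Theorem~\ref{relay} gives $p-\frac14\ge l-1$, that is, $p\ge l$. By Step 1, $p=l$.

\emph{Step 4: The case $l=1$.} Take $a=a_\zeta$ and suppose that there are finitely many switches. Let $s\le\zeta$ be the smallest element among $\zeta$ and the sign changes of $f$. Then $f(s)=0$ and $u=u_0=\pm1$ on $(0,s)$, so $u_0f(0+)\le0$. Since $D'(0)=0$, we have $S^*D(s)=D(0)+O(s)$, uniformly in $a$. Therefore
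\begin{align*}
0\le u_0\big(f(s)-f(0+)\big)
&\le\frac1{\sqrt\pi}\Big(\int_s^\infty-\int_0^s\Big)\Big(\frac1{\sqrt\sigma}-\frac1{\sqrt{s+\sigma}}\Big)\dd\sigma+Cs\\
&=\frac{4\sqrt2-6}{\sqrt\pi}\sqrt s+Cs .
\end{align*}
This is false for small $\zeta$, so the control chatters. As $p$ is even and $0\le p\le1$, we get $p=0$.
\end{proof}

Our last construction shows that the analyticity assumption cannot be relaxed to Gevrey regularity.

\begin{lemma}[Algebraic rates for Gevrey targets]\label{gevrey}
For every $\gamma>1$, there is $y_d$ of Gevrey order $\gamma$ on $[0,1]$ whose optimal control chatters with $T-t_k\ge ck^{1-2\gamma}$.
\end{lemma}

\begin{proof}
Let $\beta=1/(2\gamma-1)<1/\gamma$ and $F(\lambda)=\e^{-\lambda^{1/\gamma}}\sin\lambda^\beta$. Then $|F(\lambda)|\le C\e^{-c|\lambda|^{1/\gamma}}$ for $\Re\lambda\ge0$. So $F$ is the Laplace transform of a real function $\psi$ of Gevrey order $\gamma$ on $[0,\infty)$. Put $w(x)=2x\psi(x^2)$ on $[0,1]$. As in \cite{Chr,T23}, we define $f$ by \eqref{green} and then set $u=-\sgn f$ and $d=Y-w$. By Proposition~\ref{opt}, this control is optimal. With $\lambda=1/(4s)$, we have
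\[
\sqrt{\pi s}\,f(s)=F(\lambda)+O(\e^{-\lambda})\qquad\text{as }\lambda\to\infty.
\]
Hence $w\ne0$, and for large $j$, the function $f$ has alternating signs at the points where $\lambda^\beta=(j+\frac12)\pi$. This gives chattering with $T-t_k\ge ck^{-1/\beta}$.

Since $w$ has Gevrey order $\gamma$ and $Y-Su$ is analytic, it remains to estimate the derivatives of
\[
Su(x)=\frac1{2\sqrt\pi}\int_{\lambda_0}^\infty\e^{-\lambda x^2}\lambda^{-3/2}u\Big(\frac1{4\lambda}\Big)\dd\lambda,\qquad\lambda_0=\frac1{4T}.
\]
For real $x$ and $|\arg\lambda|\le\pi/4$, Cauchy's estimate on a circle of radius $\sqrt{j/|\lambda|}$ gives
\[
|\partial_x^j\e^{-\lambda x^2}|\le C^j\sqrt{j!}\,|\lambda|^{j/2}.
\]
The set where $u(1/(4\lambda))\ne-\sgn\sin\lambda^\beta$ meets $[m,m+1]$ in measure $O(\e^{-m/2})$. Replacing $u$ by $-\sgn\sin\lambda^\beta$ thus changes the $j$-th derivative by at most $C^{j+1}j!$. Next, insert the boundedly convergent series
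\[
\sgn\sin\lambda^\beta=\frac4\pi\sum_{m\text{ odd}}\frac{\Im\e^{\ii m\lambda^\beta}}m .
\]
For $x>0$, rotate the path in each term to the ray $\lambda=\lambda_0+t\e^{\ii\pi/4}$, $t>0$. On this ray, $\sum_m|\e^{\ii m\lambda^\beta}|/m$ has a logarithmic singularity at $t=0$ and is $O(\e^{-ct^\beta})$ at infinity. The $j$-th derivative is therefore bounded by $C^{j+1}j!^{1/2+1/(2\beta)}=C^{j+1}j!^\gamma$, uniformly in $x>0$.
\end{proof}

Combining these results gives the main theorem.

\begin{theorem}[The chattering rates of analytic desired states]\label{main}
Let $T>0$.
\begin{enumerate}
\item If $y_d$ is real analytic on $[0,1]$ and the optimal control of \eqref{P} chatters, then there is $q\in\{1,5,9,13,\dots\}$ such that its switching points satisfy
\[
\lim_{k\to\infty}\frac{\ln(T-t_k)}{\sqrt k}=-\frac{2\pi}{\sqrt q}.
\]
If $|y_d'(1)|\ne1$, then $q\equiv1\pmod8$, and it suffices that $y_d\in L^2(0,1)$ is analytic in a neighborhood of $x=1$.
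\item For every $q\in\{1,5,9,13,\dots\}$, there is a polynomial $y_d$ of degree at most $(q+3)/2$ whose optimal control chatters and satisfies the limit relation in i) with this $q$.
\item For every $\gamma>1$, there is $y_d$ of Gevrey order $\gamma$ on $[0,1]$ whose optimal control chatters with $\ln(T-t_k)/\sqrt k\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $T-t_k=s_k$. By Lemma~\ref{reduce}, the hypotheses of Theorem~\ref{relay} hold in both situations of i). This gives the limit with $q=4(p-n)+1$, where $p\ge n$ is even. If $|y_d'(1)|\ne1$, then $n=0$, and hence $q\equiv1\pmod8$.

For ii), apply Lemma~\ref{poly}. The choice $l=1$, $n=0$ gives $q=1$ with degree two. For even $l\ge2$, the choice $n=0$ gives $q=4l+1$, and the choice $n=1$ gives $q=4l-3$. These values exhaust the list, and $2l\le(q+3)/2$ in each case.

Statement iii) follows from Lemma~\ref{gevrey}.
\end{proof}

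We do not know the smallest degree that realizes a given $q$. We also leave open whether statement i) extends to quasianalytic desired states.

\end{document}
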